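# A BOUND ON THE NUMBER OF ACTIVE-SET CHANGES IN PROXIMAL METHODS FOR LINEAR PROGRAMS IN STANDARD FORM

Claude

*Autonomous unpublished manuscript*

**Abstract.** A folding is a nonexpansive mapping $q$ of $R^d$ that is an isometry on each of finitely many convex pieces. We count the steps at which a sequence $x_{k+1}=\frac12(x_k+q(x_k))+t$ changes pieces, without assuming that a fixed point exists. If the pieces have a common point, the count is bounded by a constant depending only on $q$. For other foldings it is at most logarithmic in the length of the first step, and logarithmic growth can occur.

Consequently, on a linear program in standard form with a matrix $A$ of full row rank, the Douglas–Rachford method with a constant step changes its active set at most $N(A)$ times. The bound is independent of the right-hand side, cost, step and starting point, and it covers degenerate, infeasible and unbounded programs. For uncapacitated network flow problems with $m$ arcs, the worst-case count lies between $2^{\Omega(m)}$ and $2^{O(m^4)}$.

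**Key Words:** proximal point algorithm, folding, linear programming, active set, Douglas–Rachford method, network flow.

## Introduction

Consider the problem

$$\text{to minimize }\langle c,x\rangle\ \text{ subject to }\ Ax=b,\quad x\ge0, \tag{0.1}$$

where $A$ has $n$ columns and independent rows. With a step $\gamma>0$, the Douglas–Rachford method takes the form

$$z_{k+1}=z_k-z_k^++\operatorname{proj}_{\{x:\,Ax=b\}}(2z_k^+-z_k-\gamma c). \tag{0.2}$$

This is an instance of the proximal point algorithm, and it is equivalent to the alternating direction method of multipliers [6]. The positive part $z_k^+$ estimates a primal solution, and the negative part estimates a multiple of the dual slacks. We call the sign vector of $z_k$, an element of $\{-,0,+\}^n$, the *active set*. While it stays fixed, (0.2) is an affine recurrence. Our question is how many times it can change.

The iteration (0.2) has the form

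$$x_{k+1}=\tfrac12\big(x_k+q(x_k)\big)+t, \tag{0.3}$$

where $q$ is a nonexpansive piecewise isometry, or *folding*. Lawrence and Spingarn [8], [17] proved that if (0.3) has a fixed point, then every sequence eventually behaves as though $q$ were an isometry. Their result gives no bound on what happens first. Spingarn [16] treated one case without fixed points, his projection method for an inconsistent system of linear inequalities, and proved convergence to a least-square solution.

We bound the number of changes along the entire sequence. If the pieces of $q$ have a common point, the bound depends on neither $t$ nor $x_0$ (Theorem 1). In (0.2), the data $b,c,\gamma$ enter only through $t$. Thus *every trajectory consists of a number of affine phases that is bounded in terms of $A$ alone* (Theorem 3). Similar statements hold for the primal-dual hybrid gradient method with constant steps and for Spingarn's method (Theorem 4). The bound is exponential, and this is unavoidable even for networks (Theorem 5). These results count phases, which may be arbitrarily long. For a positively homogeneous folding and $t=0$, we also bound the time of the last change, independently of the starting point (Theorem 2).

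Phases of this kind were described by Boley [3] and by Liu and Lu [10]. Finite identification of the active set was proved under nondegeneracy assumptions by Liang, Fadili and Peyré [9] and, for infeasible programs, by Applegate, Díaz, Lu and Lubin [1]. Lu and Yang [11] allow degeneracy. They bound the time needed to identify the nondegenerate variables, in terms of a measure of closeness to degeneracy at the limit. We know of no earlier bound on the number of changes that is independent of $b$, $c$ and the starting point. Independence of $b$ and $c$ is familiar from the algorithms of Tardos [18] and of Vavasis and Ye [19], which were designed to achieve it.

Several ideas in the proof have earlier sources. Induction on the walls met by a trajectory is used to count billiard collisions [4]; see [5] for products of reflections. Lemma 3 is a quantitative form of an argument of Spingarn [15], as presented by Bauschke, Dao, Noll and Phan [2], combined with the progress estimate for Gilbert's method [7]. The layered network in §V is patterned on that of Zadeh [20].

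The geometric estimates are collected in §I. Two kinds of motion are analyzed in §II, and the changes are counted in §III. Applications follow in §IV and §V.

## I. Background

A nonexpansive mapping $q:R^d\to R^d$ is a *folding* if there are distinct affine isometries $i_1,\dots,i_r$ such that the sets

$$P_j=\{x:\ q(x)=i_j(x)\}$$

have nonempty interiors and cover $R^d$. These sets are the *folds*. They are polyhedral convex sets [17, Theorems 12–14]. Let $U_j$ be the linear part of $i_j$, let $M_j=(I+U_j)/2$, and let $\Pi_j$ be the orthogonal projection onto $\ker(U_j-I)$.

Step $k$ of (0.3) is a *change* if the set of folds containing $x_k$ differs from the set of folds containing $x_{k+1}$.

Define the *defect*

$$\delta(x,y)=|x-y|^2-|q(x)-q(y)|^2\ge0 .$$

It is affine in either variable while that variable stays in one fold. Choose $y_l\in\operatorname{int}P_l$ and put $h_l(x)=\delta(x,y_l)$. Then $h_l$ is nonnegative, affine on every fold, and zero on $P_l$.

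A nonempty set $J$ of indices is *linked* if any two of its folds can be joined by a chain of its folds in which neighbors intersect. For such a set define

$$W=\{w:\ U_jw=U_lw\text{ for all }j,l\in J\},\qquad F=\{x:\ i_j(x)=i_l(x)\text{ for all }j,l\in J\}.$$

The set $F$ is empty or is a translate of $W$. The *rank* of $J$ is $d-\dim W$, increased by one if $F=\emptyset$. A set of rank zero has only one member. A linked subset of $J$ has rank at most that of $J$. If the ranks are equal, it has the same $W$ and $F$.

Let $V$ be the largest subspace of $W$ invariant under $U_j$. It is the same for all $j\in J$, and the Cayley–Hamilton theorem gives

$$V=\{x:\ M_j^sx\in W\text{ for }s=0,\dots,d-1\}. \tag{1.1}$$

Let $\pi$ be the orthogonal projection onto $V^\perp$. It commutes with $U_j$ for $j\in J$. The first lemma shows that motion along $V$ can be disregarded within the folds of $J$.

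**Lemma 1.** *If $J$ is linked, $j,l\in J$, $x\in P_j$ and $y\in P_l$, then*

$$\delta(x,y)=|\pi(x-y)|^2-|\pi(q(x)-q(y))|^2,\qquad |q(x)-i_l(x)|\le2|\pi(x-y)|.$$

*Proof.* If $P_j$ and $P_l$ share a point $a$, then $i_j(x)-i_l(x)=(U_j-U_l)(x-a)$, which is orthogonal to $V$. Adding along a chain shows that $i_j(x)-i_l(x)\perp V$ for all $j,l\in J$. Now

$$q(x)-q(y)=\big(i_j(x)-i_l(x)\big)+U_l(x-y).$$

Hence the components of $q(x)-q(y)$ and $x-y$ in $V$ have equal length, which is the first assertion. Also

$$q(x)-i_l(x)=\pi(q(x)-q(y))-U_l\pi(x-y),$$

and the second assertion follows from $\delta\ge0$. □

The dependence of our bounds on $q$ is contained in one number.

**Lemma 2.** *There is $\kappa\ge\max\{2,d,r\}$ such that the following hold for every linked $J$, all $j,l\in J$ and all $x\in R^d$:*

- i. $|x-\Pi_jx|\le\kappa|(U_j-I)x|$;
- ii. $\operatorname{dist}(x,W)\le\kappa\max_{\alpha,\beta\in J}|U_\alpha x-U_\beta x|$;
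- iii. $|\pi x|\le\kappa\max_{0\le s<d}\operatorname{dist}(M_j^sx,W)$;
- iv. $\kappa\max_{\alpha,\beta\in J}|i_\alpha(x)-i_\beta(x)|\ge1$ *if* $F=\emptyset$, *and* $\operatorname{dist}(y_l,F)\le\kappa$ *otherwise*;
- v. $|q(x)-i_l(x)|\le\kappa h_l(x)$;
- vi. $h_l(z)\le\kappa|\pi(z-y)|$ *for all* $z\in P_j$ *and* $y\in P_l$.

*Proof.* There are finitely many choices of $J,j,l$, so we may fix them. Each of (i)–(iii) compares two seminorms with the same kernel; for (iii), use (1.1). The first part of (iv) holds because an affine mapping with no zero is bounded away from zero. The second part is immediate.

The function $\delta(x,\cdot)$ is affine on $P_l$, with a gradient of length $2|q(x)-i_l(x)|$. Let $P_l$ contain the ball of radius $\rho$ about $y_l$. Since $\delta\ge0$ on that ball,

$$h_l(x)\ge2\rho\,|q(x)-i_l(x)|. \tag{1.2}$$

This proves (v).

For (vi), divide $P_j\times P_l$ into finitely many polyhedra on each of which the $\ell^1$ norm of $\pi(z-y)$ is linear. Each polyhedron is generated by finitely many points and directions [14, Theorem 19.1]. It is therefore enough to prove two things: $h_l(z)=0$ whenever $\pi(z-y)=0$, and $h_l$ has slope zero along $w$ whenever $(w,w')$ is a recession direction of $P_j\times P_l$ with $\pi(w-w')=0$.

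The first follows from Lemma 1, which gives $z\in P_l$. For the second, write

$$\delta(z+sw,\ y_l+s'w')=c_0+c_1s+c_2s'+c_3ss'\qquad(s,s'\ge0).$$

All four coefficients are nonnegative. For $s=s'$, Lemma 1 bounds the expression by $|\pi(z-y_l)|^2$. Hence $c_1=0$. □

From now on, $C$ denotes an absolute constant, not always the same. We write $\alpha\lesssim\beta$ to mean $\alpha\le\kappa^C\beta$.

The next lemma limits the length of certain sequences in a pointed cone.

**Lemma 3.** *Let $L$ be a positive integer, $g$ a unit vector and $\omega>0$. Let $Y_0,\dots,Y_m$ be nonzero vectors with $\langle g,Y_k\rangle\ge\omega|Y_k|$. Suppose that vectors $Z_k$ satisfy, for $0\le j,k\le m-L$,*

$$\Big|Z_k-\sum_{s=k+1}^{k+L}Y_s\Big|\le\frac\omega2|Y_{k+1}|,\qquad \langle Y_j,Z_k\rangle+\langle Y_k,Z_j\rangle\le0. \tag{1.3}$$

*Then $m<17L\omega^{-4}$.*

*Proof.* Let $w_\nu$ be the point of least norm in the convex hull of the vectors $Y_k/|Y_k|$ with $k\le\nu L$. Then $\omega\le|w_\nu|\le1$.

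Suppose $(\nu+1)L\le m$, and write $w=w_\nu=\sum\mu_kY_k$ with $\mu_k\ge0$. The second condition in (1.3) gives $\langle w,\sum\mu_kZ_k\rangle\le0$. Hence $\langle w,Z_k\rangle\le0$ for some $k\le\nu L$. By the first condition, some $u=Y_s/|Y_s|$ with $k<s\le k+L$ satisfies

$$\langle w,u\rangle\le\omega|w|/2\le|w|^2/2.$$

Taking $\lambda=|w|^2/8$, we obtain

$$|w_{\nu+1}|^2\le|w+\lambda(u-w)|^2\le|w|^2-\lambda|w|^2+4\lambda^2\le|w_\nu|^2-\omega^4/16 .$$

Thus $\lfloor m/L\rfloor\le16\omega^{-4}$. □

## II. Slow and Fast Steps

Fix a sequence (0.3), and join consecutive iterates by segments, each traversed in unit time. A *stretch* is a finite set of consecutive steps. The folds that meet its closed segments form a linked set, whose rank we call the rank of the stretch.

Throughout this section $S$ is a fixed stretch, and $J,W,F,V,\pi$ are the objects belonging to it. A stretch contained in $S$ is *full* if it has the same rank as $S$. Put

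$$e_k=\pi(x_{k+1}-x_k),\qquad D_k=|e_k|,\qquad v_j=\Pi_j\pi\big(t+\tfrac12i_j(0)\big)\quad(j\in J).$$

By nonexpansiveness, $D_k\le|x_1-x_0|$. We first show that if the speed $D_k$ hardly decreases, then $e_k$ is near one of the vectors $v_j$.

**Lemma 4.** *Let $k\in S$. Then $D_{k+1}\le D_k$. With $\eta=(D_k^2-D_{k+1}^2)^{1/2}$, there is $j\in J$ such that*

$$|e_{k+1}-e_k|\le\eta,\qquad|(U_j-I)e_k|\le2\eta,\qquad|e_k-v_j|\le3\kappa\eta. \tag{2.1}$$

*If $D_k=0$, then step $k$ is not a change.*

*Proof.* Divide the segment $[x_k,x_{k+1}]$ among the folds, and let $\theta_j$ be the time allotted to $P_j$. The function

$$g(x)=\pi\big(\tfrac12(q(x)-x)+t\big)$$

equals $e_k$ and $e_{k+1}$ at the endpoints. Its derivative along the part in $P_j$ is $\frac12(U_j-I)e_k$. Put $\sigma^2=\sum\theta_j|(U_j-I)e_k|^2$. Then $|g-e_k|\le\sigma/2$ on the segment, and orthogonality of the $U_j$ gives $\langle e_k,e_{k+1}-e_k\rangle=-\sigma^2/4$. Therefore

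$$D_k^2-D_{k+1}^2=\sigma^2/2-|e_{k+1}-e_k|^2\ge\sigma^2/4 .$$

This proves the first inequality in (2.1), and the second for some $j$ with $\theta_j>0$. On $P_j$ we have $\Pi_jg=v_j$, so $|\Pi_je_k-v_j|\le\eta$. The third inequality now follows from Lemma 2(i).

If $D_k=0$, then $x_{k+1}-x_k\in W$. For each $l\in J$, the function $q-i_l$ is then constant on the segment. So the endpoints belong to the same folds. □

At nearly constant speed the projected path is nearly straight. Such a path cannot keep returning to the same folds.

**Lemma 5.** *There is $\varepsilon\in(0,1/(12\kappa)]$, depending only on $\kappa$ and satisfying $1/\varepsilon\lesssim1$, with the following property. If steps $a,\dots,b$ belong to $S$ and $D_{b+1}>(1-\varepsilon^2)D_a$, then they contain at most $4r$ disjoint full stretches.*

*Proof.* Write $e=e_a$ and $D=D_a>0$. For each of these steps, $\eta\le2\varepsilon D$ in Lemma 4. Thus the vectors $e_k$ lie in at most $r$ balls of radius $6\kappa\varepsilon D$, and successive ones differ by at most $2\varepsilon D$. It follows that

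$$|e_k-e|\lesssim\varepsilon D\qquad(a\le k\le b). \tag{2.2}$$

Suppose there are $4r+1$ disjoint full stretches. Keep the first, third, and so on, obtaining $2r+1$ stretches separated by positive times. At most $r$ of these are the first among them to meet some fold, and at most $r$ are the last. Choose one that is neither, and let $J'$ be its set of folds.

For $j,l\in J'$, the path passes at strictly increasing times through points $x\in P_j$, $y\in P_l$ and $x'\in P_j$. Write

$$\pi(y-x)=\lambda u,\qquad\pi(x'-y)=\lambda'u',$$

where $\lambda,\lambda'>0$ are the elapsed times and $u,u'$ are averages of the $e_k$. The point $z=(\lambda'x+\lambda x')/(\lambda+\lambda')$ belongs to $P_j$, and

$$\pi(z-y)=\frac{\lambda\lambda'}{\lambda+\lambda'}(u'-u).$$

Since $h_l$ is affine and nonnegative on $P_j$, Lemma 2(vi) gives

$$h_l(x)\le\kappa\lambda|u-u'|,\qquad h_l(x')\le\kappa\lambda'|u-u'|.$$

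By Lemma 2(v),

$$|(U_j-U_l)(\lambda u+\lambda'u')|=|(U_j-U_l)(x'-x)|\le\kappa^2(\lambda+\lambda')|u-u'|.$$

Together with (2.2), this yields $|(U_j-U_l)e|\lesssim\varepsilon D$. Since $J'$ has the same $W$ as $J$, Lemma 2(ii) gives $\operatorname{dist}(e,W)\lesssim\varepsilon D$.

By (2.1), there is also $j\in J$ with $|M_j^se-e|\lesssim\varepsilon D$ for $0\le s<d$. Lemma 2(iii) now gives $D=|\pi e|\lesssim\varepsilon D$. This is impossible if $\varepsilon$ is a suitable negative power of $\kappa$. □

Fix this $\varepsilon$. A step $k\in S$ with $D_k>0$ is *fast* if $D_{k+1}\le(1-\varepsilon^2)D_k$, and *slow* otherwise. For a slow step, (2.1) gives $|e_k-v_j|\le D_k/2$, so

$$|v_j|/2\le D_k\le2|v_j|\quad\text{for some }j\in J. \tag{2.3}$$

The next lemma is the main point of the argument. It limits the length of a run of fast steps that ends with a full stretch.

**Lemma 6.** *Suppose that steps $a,\dots,b$ of $S$ are fast, and that steps $K,\dots,b$ form a full stretch, where $a\le K\le b$. Then*

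$$K-a\lesssim\begin{cases}1&\text{if }F\ne\emptyset,\\ 1+\log^+|x_1-x_0|&\text{if }F=\emptyset.\end{cases}$$

*Proof.* The projected path from $x_k$ to $x_{b+1}$ has length at most $D_k/\varepsilon^2\lesssim D_k$. By Lemma 1,

$$|q(x_K)-i_l(x_K)|\lesssim D_K \tag{2.4}$$

for every fold $P_l$ met in steps $K,\dots,b$. These folds have the same $W$ and $F$ as $J$. If $F=\emptyset$, Lemma 2(iv) gives

$$1\lesssim D_K\le(1-\varepsilon^2)^{K-a}|x_1-x_0|,$$

and the conclusion follows.

Assume $F\ne\emptyset$, and let $\bar x$ be the point of $F$ nearest to $x_K$. By (2.4) and Lemma 2(ii), $|x_K-\bar x|\lesssim D_K$. Put $\xi_k=\pi(x_k-\bar x)$ and $\zeta_k=U_j\xi_k$, where $P_j$ contains $x_k$. Then

$$\xi_{k+1}=\tfrac12(\xi_k+\zeta_k)+\tau,\qquad\tau=\pi\big(t+\tfrac12(i_j(\bar x)-\bar x)\big). \tag{2.5}$$

The vector $\tau$ does not depend on $j\in J$. The length estimate and (2.5) give, for $a\le k\le K$,

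$$|\xi_k|\lesssim D_k,\qquad|\tau|\lesssim D_K,\qquad D_k\le|\xi_k|+|\tau|. \tag{2.6}$$

Here the bound on $\tau$ comes from (2.5) at $k=K$. By Lemma 1,

$$\langle\zeta_k,\zeta_s\rangle-\langle\xi_k,\xi_s\rangle=\tfrac12\delta(x_k,x_s)\ge0. \tag{2.7}$$

We next show that blocks of consecutive $\xi_k$ lie, up to a small error, in a pointed cone. Let $\hat y_l$ be the projection of $y_l-\bar x$ onto $W^\perp$, so that $|\hat y_l|\le\kappa$. For $j,l\in J$, the bilinear form $\langle U_jx,U_ly\rangle-\langle x,y\rangle$ vanishes when either argument lies in $W$. Hence

$$h_l(x_k)=2\langle\zeta_k,U_l\hat y_l\rangle-2\langle\xi_k,\hat y_l\rangle. \tag{2.8}$$

Put $H_k=\sum_{l\in J}h_l(x_k)$. By Lemma 2(ii) and (v), $\operatorname{dist}(\xi_k,W)\lesssim H_k$. For any fixed $j\in J$, (2.5) gives

$$|\xi_{k+1}-M_j\xi_k|\le\operatorname{dist}(\xi_k,W)+|\tau|.$$

Set $K'=K-d$; we may assume $K'>a$. Iterating the last inequality, and using Lemma 2(iii) and (2.6), we obtain

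$$D_k\lesssim H_k+\dots+H_{k+d-1}+D_K\qquad(a\le k\le K'). \tag{2.9}$$

In $R^{d(d+1)}$, define

$$X_k=(\xi_k,\dots,\xi_{k+d}),\qquad X_k'=(\zeta_k,\dots,\zeta_{k+d}),\qquad\hat\tau=(\tau,\dots,\tau).$$

Substitute $\zeta_k=2\xi_{k+1}-\xi_k-2\tau$ in (2.8). Then (2.9) provides one vector $G$, with $|G|\lesssim1$, such that

$$\langle G,X_k\rangle\ge D_k-\kappa^CD_K,\qquad|X_k|\lesssim D_k\qquad(a\le k\le K'). \tag{2.10}$$

To apply Lemma 3, define for $a\le k<K'$

$$Y_k=\tfrac12\sum_{s=k}^{K'-1}(X_s-X_s')=X_k-X_{K'}+(K'-k)\hat\tau,$$

$$Z_k=\tfrac12\sum_{s=k}^{K'-1}(X_s+X_s')=\sum_{s=k+1}^{K'}X_s-(K'-k)\hat\tau.$$

Summing (2.7) gives $\langle Y_j,Z_k\rangle+\langle Y_k,Z_j\rangle\le0$.

For a positive integer $L$, put $\theta=\sup_{s\ge L}s^2(1-\varepsilon^2)^{s-1}$. Since the steps are fast, $(K'-k)^2D_{K'}\le\theta D_{k+1}$ whenever $k\le K'-L$. Consequently

$$|Y_k-X_k|+D_K\lesssim(K'-k)D_{K'}\le\theta D_k\qquad(k\le K'-L), \tag{2.11}$$

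$$\Big|Z_k-\sum_{s=k+1}^{k+L}Y_s\Big|\lesssim D_{k+L+1}+(K'-k)^2D_{K'}\lesssim\theta D_{k+1}\qquad(k\le K'-2L). \tag{2.12}$$

We can make $\theta$ smaller than any fixed negative power of $\kappa$ while keeping $L\lesssim1$. For small $\theta$, (2.10) and (2.11) give

$$\langle G,Y_k\rangle\ge D_k/2,\qquad D_k\lesssim|Y_k|\lesssim D_k\qquad(a\le k\le K'-L).$$

These vectors therefore satisfy the cone condition of Lemma 3 with $1/\omega\lesssim1$, and $\omega$ does not depend on $L$. Decreasing $\theta$ further, we obtain the first condition in (1.3) from (2.12). Hence $K'-L-a<17L\omega^{-4}$, and $K-a\lesssim1$. □

## III. Counting the Changes

Put $\Lambda=1$ if all the folds have a common point, and $\Lambda=1+\log^+|x_1-x_0|$ otherwise. In the first case $F$ is never empty. The lemmas of §II now permit an induction on the rank.

**Theorem 1.** *Let $q$ be a folding of $R^d$, and let $\kappa$ be as in Lemma 2. For every $t$ and $x_0$, the sequence (0.3) has at most*

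$$\kappa^{Cd}\big(1+\log^+|x_1-x_0|\big)$$

*changes. If the folds have a common point, it has at most $\kappa^{Cd}$ changes.*

*Proof.* For the given sequence, let $N_\rho$ be the supremum of the number of changes in a stretch of rank at most $\rho$. Then $N_0=0$. We claim that

$$N_\rho\lesssim\Lambda+N_{\rho-1}. \tag{3.1}$$

Since ranks do not exceed $d+1$, this will prove the theorem.

Let $S$ have rank $\rho\ge1$, and use the notation of §II. Take as *thresholds* zero and the numbers

$$2|v_j|(1-\varepsilon^2)^s,\qquad j\in J,\quad s=0,\dots,\lceil2/\varepsilon^2\rceil.$$

Remove each step $k$ for which $D_k>\theta\ge D_{k+1}$ for some threshold $\theta$. At most one step is removed per threshold. The number of steps removed and the number of maximal remaining stretches are therefore both $\lesssim1$.

Let $a,\dots,b$ be one of the remaining stretches. For each threshold, the numbers $D_a,\dots,D_{b+1}$ either all exceed it or none does. There are three cases.

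If they are all zero, there is no change, by Lemma 4.

If some step is slow, then (2.3) places all these numbers between two successive thresholds belonging to one $v_j$. Thus $D_{b+1}>(1-\varepsilon^2)D_a$. Proceeding from the left, cut off full stretches that are as short as possible. By Lemma 5 there are at most $4r$ of them. Each, without its last step, is empty or has rank less than $\rho$. The same is true of the remainder. So there are at most $(4r+1)N_{\rho-1}+4r$ changes.

Otherwise all the steps are fast. If the stretch is not full, it has at most $N_{\rho-1}$ changes. If it is full, choose the largest $K$ such that $K,\dots,b$ is full. Lemma 6 gives $K-a\lesssim\Lambda$, and there are at most $N_{\rho-1}$ changes after step $K$.

Adding these estimates gives (3.1). □

The logarithm cannot be omitted for general foldings. In the plane, let

$$q(\alpha,\beta)=\big(2\operatorname{proj}_{[-1,1]}(\beta)-\beta,\ \alpha\big),\qquad t=0.$$

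This is the product of the reflections in a strip and in a line. We have $|x_{k+1}-Mx_k|\le1$, where $M$ is $2^{-1/2}$ times the rotation through $45^\circ$. If $x_0=(0,s)$, then $x_{4j}$ is within distance 4 of $(0,(-\frac14)^js)$. The sequence therefore crosses the strip at least $\log_4s-C$ times.

For homogeneous iterations there are no slow steps, so the time itself can be bounded. In [17, Theorem 3], the time at which the linear behavior begins is allowed to depend on the starting point.

**Theorem 2.** *If $q$ is a positively homogeneous folding and $t=0$, then no sequence (0.3) has a change after step $\kappa^C$.*

*Proof.* Here every $i_j$ is linear, so $0\in F$ and $v_j=0$ for every stretch. By (2.3), no step is slow.

Let $a,\dots,b$ be a stretch whose last step is a change. By Lemma 4, $D_b>0$, so all its steps are fast. Choose the largest $K$ such that $K,\dots,b$ is full. Then $K-a\lesssim1$, and $K+1,\dots,b$ is empty or has smaller rank. Starting with $a=0$ and repeating at most $d$ times, we obtain $b\lesssim1$. □

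Theorem 1 also removes the fixed point hypothesis from the description of the eventual behavior.

**Corollary.** *For every folding $q$, every sequence (0.3) eventually stays in one fold $P_j$. There are $K,\bar x,v,w$, with $\Pi_jw=0$, such that*

$$x_k=\bar x+kv+M_j^{k-K}w\qquad(k\ge K). \tag{3.2}$$

*The last term tends to zero at a linear rate.*

*Proof.* After the last change, the iteration is affine with linear part $M_j$. It acts on $\ker(U_j-I)$ by translation. On the orthogonal complement, $M_j$ has norm less than one. □

## IV. Linear Programs and Linear Inequalities

Let $Q$ be the orthogonal projection onto $\ker A$, and let $\operatorname{abs}z$ be the vector of absolute values of the coordinates of $z$. Then (0.2) is (0.3) with

$$q(z)=(2Q-I)\operatorname{abs}z,\qquad t=A^T(AA^T)^{-1}b-\gamma Qc. \tag{4.1}$$

The folds are the $2^n$ closed orthants. A change is thus exactly a change of the sign vector.

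**Theorem 3.** *For every matrix $A$ with independent rows there is a number $N(A)$ such that, for all $b$, $c$, $\gamma>0$ and $z_0$, the sign vector of the sequence (0.2) changes at most $N(A)$ times. If $A$ is integral and $\Delta=\det(AA^T)$, then one may take*

$$N(A)=(2\Delta)^{Cn^3}.$$

*Proof.* The folding (4.1) depends only on $A$, and all its folds contain the origin. Theorem 1 gives the first assertion. For the second, we estimate $\kappa$.

Take each $y_l$ to be a vector with entries $\pm1$. For any $J$, the set $W=F$ is the coordinate subspace on which the members of $J$ agree. Parts (ii) and (iv) of Lemma 2 hold with constant $\sqrt n$. Part (v) follows from (1.2) with $\rho=1$. For (vi), Lemma 1 gives

$$h_l(z)=2\langle q(z)-U_lz,U_ly_l\rangle\le4\sqrt n\,|\pi(z-y)|.$$

Parts (i) and (iii) require a lower bound on the least nonzero singular value of a matrix $B$ with $n$ columns. In (i), $B=U_j-I$. In (iii), $B$ is obtained by stacking $\operatorname{proj}_{W^\perp}M_j^s$ for $0\le s<n$. Since $\Delta Q$ and $\Delta M_j$ are integral, so is $\Delta^nB$. Also $\|B\|\le2\sqrt n$.

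The product of the squared nonzero singular values of a nonzero integral matrix is a positive integer. Every nonzero singular value of $B$ is therefore at least $(2\sqrt n\,\Delta^n)^{-n}$. Thus $\kappa=(2\Delta)^{Cn^2}$ suffices. □

Two other methods can be treated in the same way. The primal-dual hybrid gradient method for (0.1), with constant steps $\alpha,\beta>0$ and $\alpha\beta\|A\|^2\le1$, is

$$x_{k+1}=\big(x_k-\alpha(c-A^Ty_k)\big)^+,\qquad y_{k+1}=y_k+\beta\big(b-A(2x_{k+1}-x_k)\big). \tag{4.2}$$

Spingarn's method [15], [16] applies to half-spaces $C_i=\{x:\langle x,u_i\rangle\le b_i\}$, with $u_i\ne0$ and $i=1,\dots,n$. Starting with $\sum_iy_{0i}=0$, it computes

$$x_{ki}'=\operatorname{proj}_{C_i}(x_k+y_{ki}),\qquad x_{k+1}=\frac1n\sum_ix_{ki}',\qquad y_{k+1,i}=y_{ki}+x_{k+1}-x_{ki}'. \tag{4.3}$$

**Theorem 4.** *In (4.2), the number of changes of the support of $x_k$ is bounded in terms of $A$ and $\alpha\beta$ alone. In (4.3), the number of changes of the signs of $\langle x_k+y_{ki},u_i\rangle-b_i$ is bounded in terms of $u_1,\dots,u_n$ alone. Neither problem need have a solution.*

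*Proof.* For (4.2) we use the lifting of O'Connor and Vandenberghe [13]. The matrix

$$B=\big[\ \sqrt{\alpha\beta}\,A\quad(I-\alpha\beta AA^T)^{1/2}\ \big]$$

has orthonormal rows. Put $z_k=(x_k-\alpha c,0)+\sqrt{\alpha/\beta}\,B^Ty_k$ and $R(z',z'')=(\operatorname{abs}z',-z'')$. Then (4.2) says that

$$(x_{k+1},0)=\tfrac12(z_k+R(z_k)),\qquad \sqrt{\alpha/\beta}\,y_{k+1}=\sqrt{\alpha\beta}\,(b+\alpha Ac)-BR(z_k).$$

Hence $z_k$ satisfies (0.3) with $q=(I-2B^TB)R$. This folding depends only on $A$ and $\alpha\beta$, and its folds contain the origin. The folds containing $z_k$ determine the support of $x_{k+1}$.

For (4.3), let $z_k$ have the blocks $x_k+y_{ki}-b_iu_i/|u_i|^2$. Let $R_1$ be the reflection in the diagonal subspace, and let $R_2=2\operatorname{proj}_E-I$, where $E=\prod_i\{x:\langle x,u_i\rangle\le0\}$. Substitution shows that $z_k$ satisfies (0.3) with $q=R_1R_2$. Its folds contain the origin and are determined by the stated signs. Theorem 1 applies in both cases. □

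If upper bounds on the variables are imposed by projection onto a box, the folds need not have a common point. Theorem 1 then gives only the logarithmic bound, with a constant that also depends on the box.

## V. Network Flows

Let $A$ be the incidence matrix of a connected directed graph with $m$ arcs, with one row deleted. Then (0.1) is an uncapacitated minimum-cost flow problem. Since $\det(AA^T)$ counts spanning trees, Theorem 3 bounds the number of changes by $2^{Cm^4}$. We now construct examples with exponentially many changes. We first produce a continuous motion with many turns, and then show that the iterates must follow it.

Fix $p\ge1$, and take nodes $a_j,b_j$ for $0\le j\le p$. There is a *driving* edge $b_0\to a_0$ and a *load* edge $a_p\to b_p$. For $1\le j\le p$, level $j$ consists of

- three *straight* edges $a_{j-1}\to a_j$ and three $b_j\to b_{j-1}$;
- two *crossed* edges $a_{j-1}\to b_j$ and two $a_j\to b_{j-1}$.

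Suppose that $f_j\in\{1,3\}$ edges of each straight bundle are open, and $g_j\in\{0,2\}$ edges of each crossed bundle. Define

$$\ell_p=2,\qquad\ell_{j-1}=f_j+g_j-\frac{(f_j-g_j)^2}{f_j+g_j+\ell_j}>0,$$

$$u_0=\frac1{2+\ell_0},\qquad u_j=\frac{f_j-g_j}{f_j+g_j+\ell_j}\,u_{j-1}. \tag{5.1}$$

Give $a_j$ the potential $u_j$ and $b_j$ the potential $-u_j$. Let $\psi$ be zero on closed edges and equal to the potential drop on the others, with an extra unit on the driving edge. Its values on open straight and crossed edges are $u_{j-1}-u_j$ and $u_{j-1}+u_j$. On the driving and load edges they are $1-2u_0$ and $2u_p$.

By (5.1), the net flow into $a_j$ from the preceding level (or from the driving edge) is $\ell_ju_j$, and the same amount passes onward. The balance at $b_j$ is symmetric. Thus $\psi$ is a circulation.

We have $0<|u_j|<|u_{j-1}|<\frac12$. So both drops in level $j$ have the sign of $u_{j-1}$. There is $\mu>0$, depending only on $p$, such that all these drops and $2u_p$ have absolute values in $[\mu,1]$, for every choice of the $f_j$ and $g_j$.

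Now let each edge $e$ carry an amount $\varphi_e\in[-C_e,C_e]$. Two edges of each straight bundle in level $j$ have $C_e=\alpha_j$, and the crossed edges have $C_e=\beta_j$. Call these edges *narrow*. Given $T>0$, put $T_p=T$ and define successively

$$2\alpha_j=T_j,\qquad2\beta_j=T_j+2\alpha_j/\mu,\qquad T_{j-1}=T_j+2\beta_j/\mu. \tag{5.2}$$

The narrow edges start at their lower bounds. All other edges start at zero and have $C_e=T_0+1$.

Let $\varphi$ move with velocity $\psi$, where the open edges are determined level by level as follows. Put $\sigma_0=1$. A narrow edge of level $j$ is closed exactly when $\varphi_e=\sigma_{j-1}C_e$, and then

$$\sigma_j=\sigma_{j-1}\operatorname{sign}(f_j-g_j).$$

By (5.1), $\sigma_j$ is the sign of $u_j$. The velocity is recomputed whenever an edge reaches a bound.

**Lemma 7.** *This motion exists on $[0,T_0]$ and consists of $3^p$ pieces of constant velocity, each lasting at least $T$. The velocity on the load edge alternates in sign from piece to piece.*

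*Proof.* While $\sigma_{j-1}$ is constant, the edges of level $j$ move in one direction, so that level causes at most two recomputations. By induction there are finitely many recomputations, and the motion exists on $[0,T_0]$.

Suppose that $\sigma_{j-1}$ has $3^{j-1}$ maximal intervals of constancy, each of length at least $T_{j-1}$. This is true for $j=1$. Consider one of them that begins with the narrow edges of level $j$ at the bounds opposite to $\sigma_{j-1}$, as the first one does.

The narrow straight edges reach their other bounds after a time in $[2\alpha_j,2\alpha_j/\mu]$. The crossed edges do so after a time in $[2\beta_j,2\beta_j/\mu]$. By (5.2), the pair $(f_j,g_j)$ takes successively the values

$$(3,2),\qquad(1,2),\qquad(1,0),$$

each for a time at least $T_j$. Thus $\sigma_j$ equals $\sigma_{j-1}$, $-\sigma_{j-1}$ and $\sigma_{j-1}$ in turn. The next interval again begins with the narrow edges at the opposite bounds. Hence $\sigma_j$ has $3^j$ maximal intervals of constancy, each of length at least $T_j$. Every recomputation occurs at an endpoint of one of the intervals for $\sigma_p$. □

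**Theorem 5.** *For every $p\ge1$ there are a solvable uncapacitated minimum-cost flow problem with $20p+4$ arcs and a starting point for which (0.2), with $\gamma=1$, changes its sign vector at least $3^p-1$ times.*

*Proof.* Replace each edge $e$ by a new node and two arcs entering it, one from the tail of $e$ and one from its head. Give these arcs the flows $C_e+\varphi_e$ and $C_e-\varphi_e$, respectively. This defines a graph with $20p+4$ arcs and a path $x(s)\ge0$, $0\le s\le T_0$.

The kernel of its incidence matrix $A$ consists of the vectors $(\psi,-\psi)$ with $\psi$ a circulation in the original graph. Hence $b=Ax(s)$ is constant. Assign cost $-2$ to the first arc of the driving edge and zero to all other arcs. The feasible set is nonempty and bounded, so the problem is solvable.

On each piece of the motion, define a vector $y\ge0$. For every closed edge, put twice the absolute value of its potential drop on its empty arc. Set all other coordinates of $y$ equal to zero. For any vector $(w',w'')$, we have $Q(w',w'')=(\chi,-\chi)$, where $\chi$ is the projection of $(w'-w'')/2$ onto the circulations. Since potential drops are orthogonal to circulations, it follows that

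$$Q(y-c)=(\psi,-\psi)=\dot x(s).$$

Also $\langle x(s),y\rangle=0$. One iteration of (0.2) therefore takes $x(s)-y$ to $x(s+1)-y$, provided that $[s,s+1]$ lies in the piece.

The vectors $y$ and $\dot x$ have bounds depending only on $p$, and there are only $3^p$ pieces. Start with $z_0=x(0)-y$, using the $y$ of the first piece. Nonexpansiveness then gives

$$|z_k-x(k)|\le E_p\qquad(0\le k\le T_0), \tag{5.3}$$

where $E_p$ is independent of $T$.

Let $k_0$ be the integer part of a time at which the velocity changes, and put $h=\lfloor T/3\rfloor$. Suppose that the sign vector of $z_k$ is constant for $|k-k_0|\le h$. On this interval $z_k$ has the form (3.2). By Lemma 2(i), the decaying term has norm at most $2\kappa|z_1-z_0|$. Therefore

$$z_{k_0+h}-2z_{k_0}+z_{k_0-h}$$

is bounded independently of $T$. By Lemma 7, the corresponding expression for $x$ has norm at least $2\mu h-C$. This contradicts (5.3) when $T$ is large.

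For large $T$, these $3^p-1$ intervals are disjoint, and each contains a change. □

Thus no bound polynomial in the number of arcs is possible. We have not determined the correct exponent between $\Omega(m)$ and $O(m^4)$. Our results also do not cover methods with restarts or varying steps, such as the one in [12].
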